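# Multiclass Groups of Independent Calibrated Classifiers: Accuracy Bounds and Relation to Transmitted Information

Claude

*Autonomous unpublished manuscript*

**Keywords:** group decisions, confusion matrix, transmitted information, metainformation, Fréchet bounds

## ABSTRACT

How well a group decides depends on how its members distribute their confidence. For two labels, Meyen et al. (2025) determined the best and worst accuracy of an optimally combined group of calibrated, conditionally independent classifiers with known confusion matrices. They left open the case of more labels and asked whether the highest transmitted information still yields the best group. We treat any number of labels in the same model, with arbitrary priors and no symmetry assumption. We characterize the confusion matrices for which a single classifier is best in every group, and for these matrices we give the best group accuracy in closed form. They include all matrices with three labels and all matrices in which every predicted label has precision at least 1/2. Both limits are sharp: With four labels and precisions arbitrarily little below 1/2, computing the best accuracy is NP-hard. For given confusion matrices, every group of maximally informative classifiers is best with up to three labels, at least one is best with four, and with five or more, none need be. Finally, members chosen without regard to their partners can always secure a fraction 1 − 1/e of the best accuracy, and no larger constant holds for all numbers of labels.

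## INTRODUCTION

A physician who cannot name a disease can often say which diseases it is not. Such knowledge need not improve her own diagnosis, but it can be decisive once a colleague has ruled out different alternatives. With more than two options, it therefore matters both how uncertain the members of a group are and which options they are uncertain about.

The case of two options is well understood. Meyen et al. (2021) showed that specialists, who are either certain or guessing, form the best groups, and that generalists with constant confidence form the worst. Theorem 8 of Meyen et al. (2025) gives tight bounds for any prior and any true positive and true negative rates. It also relates the extreme cases to relative metainformation (RMI), which locates a classifier's transmitted information between the lowest (RMI = 0) and highest value (RMI = 1) possible at its accuracy. The same two extremes appear in coding theory (Land & Huber, 2006; Sutskover et al., 2005).

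For more options, the optimal combination of predictions without confidence ratings is known (Ben-Yashar & Paroush, 2001; Kuncheva & Rodríguez, 2014), as are exponential bounds on its error (Li & Yu, 2014). For $K$ classifiers and $L$ equally probable labels, the composition rule for maximal leakage bounds the group accuracy by $L^{K-1}\prod_k \mathrm{acc}_k$ (Issa et al., 2020), but this exceeds 1 unless the members are weak. Meyen et al. (2025) identified the obstacle to tight bounds: Beyond two labels, there need not be a most refined classifier. They asked whether the most informative classifiers nevertheless form the best groups.

Our main contribution is a multiclass version of their theorem (Theorem 5). It rests on an exact description of when one classifier is best for all possible partners (Theorem 4). The description links group decisions to a classical condition for extreme negative dependence (Dall'Aglio, 1972; see Puccetti & Wang, 2015). We then answer their question for each number of labels (Theorem 6) and determine what can and cannot be achieved when the condition fails (Theorems 7 and 8). All results assume calibrated, conditionally independent responses and optimal decisions.

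We first fix the setting and work through an example. Bounds on information and on group accuracy follow. Longer proofs are collected in the supplement.

## SETTING AND NOTATION

A classifier responds to a true label $Y$ with a prediction $\hat Y$ and a probability vector $C=(C_1,\dots,C_L)$ of confidence ratings. We identify the classifier with the distribution $f$ of $(\hat Y,C)$. The following assumptions, taken from Meyen et al. (2025), hold throughout.

**Assumption 1 (Known Prior).** $Y\in[L]=\{1,\dots,L\}$ and $p_y=P(Y=y)>0$.

**Assumption 2 (Calibration).** $P(Y=y\mid \hat Y,C)=C_y$.

**Assumption 3 (Bayes Predictions).** $C_{\hat Y}=\max_y C_y$, with ties broken in any way.

A group has $K$ members. Its accuracy $\mathrm{acc}_{\rm group}$ is defined by two further assumptions.

**Assumption 4 (Conditional Independence).** The $K$ responses are independent given $Y$.

**Assumption 5 (Optimal Combination).** The group predicts a most probable label given all responses.

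We write $[\![\cdot]\!]$ for the indicator of a statement, $\mathbf 1_S$ for the indicator vector of a set, and $x_+=\max\{x,0\}$. Logarithms have base 2.

### Confusion Matrices

The multiclass counterpart of the true positive and true negative rates is the confusion matrix
$$J(y,j)=P(Y=y,\hat Y=j)=E\big[C_y[\![\hat Y=j]\!]\big].$$
Let $d_j=J(j,j)$, so that $\mathrm{acc}=\sum_j d_j$. Row $y$ sums to $p_y$, and $0\le J(y,j)\le d_j$. Every matrix with these properties occurs. It belongs to the *generalist*, who reports the normalized column $j$ whenever it predicts $j$.

We ignore columns with $d_j=0$. Within a fixed column $j$, we write
$$r_y=J(y,j)/d_j,\qquad r(T)=\sum_{y\in T}r_y,\qquad s_j=r([L]).$$
The *precision* of prediction $j$ is $P(Y=j\mid\hat Y=j)=1/s_j$.

### Group Accuracy Is Linear in Each Member

**Proposition 1.** (*Group accuracy*) Under Assumptions 1–5, with $w_y=p_y^{1-K}$,
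$$\mathrm{acc}_{\rm group}=\int\max_y\Big(w_y\prod_{k=1}^K c_{k,y}\Big)\,df_1\cdots df_K.\tag{1}$$

*Proof.* Given $Y=y$, response $k$ has density $c_{k,y}/p_y$ with respect to $f_k$. The joint density of the label $y$ and all responses is therefore $w_y\prod_k c_{k,y}$, and the group selects the largest of these values. □

If we fix all members but one, (1) equals $E[F(C)]$ for the remaining member. Here $F(c)=E[\max_y u_yc_y]$, where $u\ge0$ is a bounded random vector determined by the partners. This $F$ is convex and positively homogeneous. The transmitted information has the same form:
$$\mathrm{info}=I(Y;\hat Y,C)=H(Y)+E[G(C)],\qquad G(c)=\sum_y c_y\log\frac{c_y}{\sum_z c_z}.$$

### List Classifiers Suffice for Upper Bounds

A *list classifier* always spreads its confidence uniformly over a set $S$ of labels, its list. If it gives the response $(j,\mathbf 1_S/|S|)$ with probability $|S|\,\mu(j,S)$, we call $\mu(j,S)$ the *weight* of this response. By homogeneity, $E[F(C)]=\sum_{j,S}\mu(j,S)F(\mathbf 1_S)$.

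The list classifiers with matrix $J$ form a polytope $M(J)$, given by
$$\mu\ge0,\qquad \mu(j,S)=0\text{ if }j\notin S,\qquad \sum_{S\ni y}\mu(j,S)=J(y,j).$$
In other words, we choose separately for each column a random set $S$ with $P(y\in S)=r_y$. Its distribution is $\mu(j,\cdot)/d_j$. Probabilities of lists within a column always refer to this distribution.

The next step is the standard decomposition of a vector into level sets (cf. Lovász, 1983).

**Proposition 2.** (*List version*) Every classifier has a list version with the same confusion matrix that performs at least as well in every group. The list version transmits strictly more information unless the original is a list classifier.

*Proof.* If $c_j=\max_yc_y$, then $c=\int_0^{c_j}\mathbf 1_{\{y:c_y>t\}}\,dt$. Hence
$$\mu(j,S)=E\Big[[\![\hat Y=j]\!]\int_0^{C_j}[\![\{y:C_y>t\}=S]\!]\,dt\Big]$$
lies in $M(J)$. Convexity and homogeneity give $F(c)\le\int_0^{c_j}F(\mathbf 1_{\{y:c_y>t\}})\,dt$, and likewise for $G$. If $c$ is not uniform on its support, the decomposition mixes at least two distinct uniform vectors. The inequality for $G$ is then strict because entropy is strictly concave. □

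For list classifiers, let $\mu(S)=\sum_j\mu(j,S)$ and $m(A)=\sum_{S\supseteq A}\mu(S)$. Put $p_A=\max_{y\in A}p_y$. Then (1) becomes
$$\mathrm{acc}_{\rm group}=\sum_{S_1,\dots,S_K}\Big(\prod_k\mu_k(S_k)\Big)\max_{y\in\bigcap_kS_k}w_y=\sum_{\emptyset\ne A\subseteq[L]}\frac{(-1)^{|A|-1}}{p_A^{K-1}}\prod_k m_k(A),\tag{2}$$
where an empty maximum is 0. The second equality uses the identity $\max_{I}w=\sum_{\emptyset\ne A\subseteq I}(-1)^{|A|-1}\min_Aw$, which Makur and Singh (2023) apply to a related coupling problem. The terms with $|A|=1$ sum to 1.

Finally, $\max_{y\in S}u_y=\int_0^\infty[\![S\cap\{y:u_y>t\}\ne\emptyset]\!]\,dt$. A list classifier with fixed partners therefore achieves
$$\mathrm{acc}_{\rm group}=\sum_{T\ne\emptyset}\lambda_T\sum_{S:\,S\cap T\ne\emptyset}\mu(S),\tag{3}$$
with coefficients $\lambda_T\ge0$ that depend only on the partners.

## AN EXAMPLE WITH THREE LABELS

Take the prior $(0.5,0.3,0.2)$. Let $J$ have diagonal $(0.4,0.2,0.1)$ and all other entries $0.05$, so that the accuracy is 70%. Table 1 compares three classifiers with this matrix. The first is the generalist. The second is either certain or lists all three labels and guesses uniformly. The third is either certain or lists two labels.

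**Table 1.** Three Classifiers With the Same Confusion Matrix

| Classifier | Certain responses | Information | Accuracy of a group of three |
|---|---|---|---|
| Generalist | 0% | 0.35 bit | 80.8% |
| One or three labels | 55% | 0.77 bit | 94.9% |
| One or two labels | 40% | 0.89 bit | 98.1% |

The third classifier is not more refined than the second in the sense of Blackwell (1953) and DeGroot and Fienberg (1983), because no processing of its responses can raise the rate of certainty from 40% to 55%. We will see that it is nevertheless the best classifier with this matrix in every group.

## INFORMATION BOUNDS FOR A GIVEN CONFUSION MATRIX

Lists with prescribed marginals can be built by *systematic sampling* (Madow, 1949). Place half-open intervals of lengths $r_y$ end to end, in any order. Draw $V$ uniformly from $[0,1)$ and list the labels whose intervals meet $V+\mathbb Z$. Then $P(y\in S)=r_y$ and $|S|\in\{\lfloor s_j\rfloor,\lceil s_j\rceil\}$. If the labels of a set $T$ are placed first, we also have
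$$P(S\cap T\ne\emptyset)=\min\{1,r(T)\}.\tag{4}$$
By the union bound, no random set with these marginals meets $T$ more often.

Let $\varphi$ be the function that interpolates $n\log n$ linearly between positive integers.

**Proposition 3.** (*Highest information*) Under Assumptions 1–3, the highest information of a classifier with matrix $J$ is
$$H(Y)-\sum_jd_j\,\varphi(s_j).$$
It is attained exactly by the list classifiers whose lists in each column $j$ have size $\lfloor s_j\rfloor$ or $\lceil s_j\rceil$.

*Proof.* By Proposition 2, only list classifiers need be considered. Column $j$ of a list classifier contributes $-d_jE[\varphi(|S|)]$ to the information, and $E|S|=s_j$. The slope of $\varphi$ increases strictly at each integer, so Jensen's inequality gives both the bound and its equality cases. Systematic sampling attains it. □

We call these classifiers *maximally informative*. Applied to the pooled weights $\mu(S)$, the same argument gives $\mathrm{info}\le H(Y)-\mathrm{acc}\,\varphi(1/\mathrm{acc})$. This is the known bound on which RMI is based (Feder & Merhav, 1994; Meyen et al., 2025, Theorem 6), and we write RMI = 1 when it is attained. Thus RMI = 1 describes the list classifiers whose lists all have size $\lfloor1/\mathrm{acc}\rfloor$ or $\lceil1/\mathrm{acc}\rceil$. Each of them is maximally informative for its own matrix.

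## CONFUSION MATRICES BOUND GROUP ACCURACY

### When One Classifier Is Best in Every Group

A classifier is *universally best* if, for any number and choice of partners, no classifier with the same confusion matrix gives a higher group accuracy.

Within a column, let $B=\{y:r_y=1\}$ and $N=\{y:0<r_y<1\}$. We call $J$ *simple* if each column satisfies
$$\sum_{y\in N}r_y\le1\qquad\text{or}\qquad\sum_{y\in N}(1-r_y)\le1.\tag{5}$$
Every matrix with $L\le3$ is simple, because the two sums add up to $|N|\le2$. Every matrix whose precisions are all at least 1/2 is simple as well, because then $\sum_{y\ne j}r_y\le1$.

The *specialist* of a simple matrix is the following list classifier.

- In a column of the first kind, it lists $B\cup\{y\}$ with probability $r_y$ for each $y\in N$, and $B$ otherwise.
- In a column of the second kind, it lists $(B\cup N)\setminus\{y\}$ with probability $1-r_y$ for each $y\in N$, and $B\cup N$ otherwise.

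The two descriptions agree when both apply.

**Theorem 4.** (*Universally best classifiers*) Under Assumptions 1–5, the following are equivalent for a confusion matrix $J$:

1. $J$ is simple.
2. Some classifier with matrix $J$ is universally best.
3. Exactly one classifier with matrix $J$ is maximally informative.

In this case, the specialist is the only universally best classifier and the only maximally informative classifier with matrix $J$.

The proof is in Supplement A. Condition (5) is Dall'Aglio's (1972) condition for attaining the lower Fréchet bound, specialized to indicator variables. The theorem shows that it also governs the value of a classifier in groups.

### Bounds for Any Number of Labels

**Theorem 5.** (*Multiclass group accuracy bounds*) Under Assumptions 1–5, consider all groups with confusion matrices $J_1,\dots,J_K$. Their accuracies fill a closed interval.

(a) The lower end is attained by the generalists:
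$$\min\mathrm{acc}_{\rm group}=\sum_{j_1,\dots,j_K}\max_y\ p_y^{1-K}\prod_kJ_k(y,j_k).$$

(b) The upper end is the largest of the finitely many values of (2) in which each $\mu_k$ is a vertex of $M(J_k)$.

(c) If all matrices are simple, and so in particular if $L\le3$, the specialists attain the upper end:
$$\max\mathrm{acc}_{\rm group}=\sum_{\emptyset\ne A\subseteq[L]}\frac{(-1)^{|A|-1}}{p_A^{K-1}}\prod_{k=1}^K\ \sum_{j=1}^L\Big(\sum_{y\in A}J_k(y,j)-(|A|-1)J_k(j,j)\Big)_+.$$

(d) If all precisions are at least 1/2, this reduces to
$$\max\mathrm{acc}_{\rm group}=1-\sum_{y<z}\frac{\prod_{k=1}^K\big(J_k(y,z)+J_k(z,y)\big)}{\max\{p_y,p_z\}^{K-1}}.\tag{6}$$
Each matrix then has exactly one classifier with RMI = 1, and these classifiers attain (6).

*Proof.* (a) Split (1) according to the predictions $j_1,\dots,j_K$. On each part, the integral of the maximum is at least the maximum of the integrals. Equality holds for generalists, whose confidence is constant on each part.

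(b) Proposition 2 restricts the maximization to $M(J_1)\times\dots\times M(J_K)$, and (2) is linear in each $\mu_k$. Mixing the response distributions of the best and worst members preserves their matrices and changes (1) continuously. This gives all intermediate values.

(c) By Theorem 4, replacing the members one at a time by specialists never lowers the accuracy. In each column of a specialist,
$$P(A\subseteq S)=\Big(1-\sum_{y\in A}(1-r_y)\Big)_+.$$
To see this, note that both sides vanish if some $y\in A$ has $r_y=0$, and that labels in $B$ affect neither side. So let $A\subseteq N$. In a column of the first kind, the identity is immediate for $|A|\le1$, and both sides vanish for $|A|\ge2$. In a column of the second kind, it holds because the events $\{y\notin S\}$, $y\in N$, are disjoint. Multiplying by $d_j$ and summing over $j$ gives $m(A)$, which we insert into (2).

(d) Since $s_j\le2$, specialists list at most two labels, and so they have RMI = 1. By Theorem 4, no other classifier with the same matrix does. Moreover, $m(\{y,z\})=J(y,z)+J(z,y)$, and $m(A)=0$ for $|A|\ge3$. Now (2) gives (6). □

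Part (a) is the accuracy of the naive Bayes combiner (Kuncheva & Rodríguez, 2014), and its minimality is the usual data processing argument. The new content lies in the upper bounds.

For $L=2$, Assumption 3 forces all precisions to be at least 1/2. Formula (6) then reads $1-\max\{p_1,p_2\}^{1-K}\prod_k(1-\mathrm{acc}_k)$, and we recover both bounds of Meyen et al. (2025, Theorem 8). For larger $L$, (6) says that the best group errs only when all its members hesitate between the same two labels.

## THE LIMITS OF SPECIALIZATION

### Highest Information Need Not Give the Best Group

Once matrices are not simple, information and group accuracy can come apart. The number of labels determines how far.

**Theorem 6.** (*Information and best groups*) Under Assumptions 1–5, compare groups with the same confusion matrices.

(a) For $L\le3$, every group of maximally informative classifiers is best.

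(b) For $L=4$, at least one group of maximally informative classifiers is best. For some matrices, other such groups are not.

(c) For each $L\ge5$, there are two matrices with a uniform prior for which every maximally informative pair errs more than $(L-1)/4$ times as often as the best pair. Both members of every such pair have RMI = 1.

The proof is in Supplement B. For $L=5$, every pair with RMI = 1 in our construction has an error rate of 8%. Another pair with the same matrices has about 5.3%.

### The Cost of Not Coordinating

Without a universally best classifier, members can gain by adapting their lists to their partners. Our next result gives the exact worst-case cost of forgoing this. It also supplies an explicit upper bound for arbitrary matrices,
$$U=\sum_{j_1,\dots,j_K}\int_0^\infty\min\Big\{\prod_kJ_k(j_k,j_k),\ \sum_{y:\,w_y>t}\ \prod_kJ_k(y,j_k)\Big\}\,dt.$$
For a uniform prior, $U$ never exceeds 1 or the leakage bound $L^{K-1}\prod_k\mathrm{acc}_k$.

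**Theorem 7.** (*Uncoordinated groups*) Under Assumptions 1–5, one can assign to each confusion matrix $J$ a maximally informative classifier $Q(J)$ such that, for all $J_1,\dots,J_K$,
$$(1-1/e)\,U\le\mathrm{acc}_{\rm group}\big(Q(J_1),\dots,Q(J_K)\big)\le\max\mathrm{acc}_{\rm group}\le U.$$
No assignment of classifiers to matrices guarantees a larger fraction than $1-1/e$ of $\max\mathrm{acc}_{\rm group}$ for all $L$. This holds even for $K=2$ and uniform priors.

The proof is in Supplement C. Its first half combines the correlation gap argument (Agrawal et al., 2012; Calinescu et al., 2011) with pivotal sampling (Deville & Tillé, 1998).

### Computing the Best Group Accuracy

For fixed $L$, the formulas in Theorem 5(c) and (d) can be evaluated in polynomial time. Unless P = NP, no formula with this property covers four labels once precisions may fall slightly below 1/2.

**Theorem 8.** (*Complexity of the upper bound*) Under Assumptions 1–5, let the input be any number of rational confusion matrices with a common prior.

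(a) For every fixed rational $\eta\in(0,1/2)$, computing $\max\mathrm{acc}_{\rm group}$ is NP-hard even if $L=4$, the prior is uniform, and all precisions are at least $1/2-\eta$.

(b) For fixed $L$ and any $\varepsilon\in(0,1]$, a group whose error is at most $1+\varepsilon$ times the smallest possible error can be found in time polynomial in the input length and $1/\varepsilon$.

The proof is in Supplement D.

For two labels, the upper bound depends only on the prior and the accuracies. One may therefore ask what happens with more labels if only these are fixed. Then the members can also coordinate which labels they confuse, and both difficulties appear one label earlier.

**Proposition 9.** (*Known accuracies only*) Under Assumptions 1–5, compare groups with the same prior and individual accuracies.

(a) For $L=3$, some best group has RMI = 1 in all members. Computing its accuracy is NP-hard even for the uniform prior.

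(b) For $L=4$, there are a prior and two accuracies for which some pair is always correct, but no pair with RMI = 1 in both members is.

The proof is in Supplement E.

## DISCUSSION

We have extended the binary group accuracy bounds to any number of labels. The extension turns on a choice that the binary setting hides: When a classifier is unsure, it matters which labels it keeps in play together.

### A Best Classifier Need Not Be the Most Refined

Refinement requires superiority in every decision problem. Group accuracy requires less. By (3), it only rewards lists for meeting sets of labels. For simple matrices, one classifier meets all sets as often as possible, which explains why specialization can remain optimal without a most refined classifier. For other matrices, different sets place conflicting demands on the lists. The information of a list classifier depends only on the prior and the sizes of its lists, so it cannot register which demands matter to particular partners.

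### Scope of the Results

The bounds describe ideal combination. They need not hold for dependent members or for groups that act on miscalibrated ratings. The closed forms for the upper bound require simple matrices. For all other matrices, we have the finite maximization in Theorem 5(b), the explicit estimate in Theorem 7, and the approximation scheme in Theorem 8(b). The exponent in the running time of that scheme grows quickly with $L$.

### Conclusion

For calibrated, conditionally independent classifiers with given confusion matrices, maximizing information maximizes the accuracy of the optimally combined group if there are at most three labels or all precisions reach 1/2. In general, however, no ranking of individual classifiers can identify the best group member, because the best member depends on the rest of the group.

## SUPPLEMENT

### A. Proof of Theorem 4

Call a list classifier *covering* if it satisfies (4) in every column and for every $T$. By inclusion–exclusion, these probabilities determine the distribution of $S$. A matrix therefore has at most one covering classifier.

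**Step 1: A covering classifier exists exactly when $J$ is simple, and it is then the specialist.** This is the case of Dall'Aglio's theorem that we need, and we prove it directly.

Consider the specialist. If $T$ meets $B$, then $S$ always meets $T$. The same holds in a column of the second kind if $|T\cap N|\ge2$. In all remaining cases, the events $\{y\in S\}$, $y\in T$, are disjoint. Thus $P(S\cap T\neq\emptyset)$ equals 1 or $r(T)$. Since it cannot exceed either value, (4) holds.

Conversely, suppose that $P(S\cap T=\emptyset)=(1-r(T))_+$ for all $T$ in some column. If $|N|\le2$, then (5) holds automatically. Otherwise, suppose that distinct $x,y,z\in N$ satisfy $r_x+r_y\ge1\ge r_x+r_z$. Inclusion–exclusion gives
$$P(x,y,z\in S)=(r_x+r_y+r_z-2)+(1-r_x-r_z)+(1-r_y-r_z)_+=\max\{r_y-1,-r_z\}<0,$$
which is impossible. Hence two distinct pairs in $N$ that share a label have sums that are both below 1 or both above 1. Any two pairs are linked by a chain of overlapping pairs, so all pair sums lie on the same side of 1.

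If all are below 1, then $P(y,z\in S)=0$ for all distinct $y,z\in N$, and so $\sum_Nr_y\le1$. If all are above 1, then $P(y,z\notin S)=0$ for all such pairs, and so $\sum_N(1-r_y)\le1$.

**Step 2: A covering classifier is universally best.** Among list classifiers with matrix $J$, it maximizes every inner sum in (3). Proposition 2 extends the comparison to all classifiers.

**Step 3: A universally best classifier is covering.** For $u\in[0,1]^L$, consider a partner who observes a blank with probability $u_Y$, observes $Y$ otherwise, and reports its posterior. By (1), the pair has accuracy
$$v(u)+\sum_yp_y(1-u_y),\qquad v(u)=E\big[\max_yu_yC_y\big].\tag{7}$$
A universally best classifier does at least as well as its list version, and by Proposition 2 it does no better. The two therefore have the same function $v$, first on $[0,1]^L$ and then, by homogeneity, for all $u\ge0$.

For distinct unit vectors $e_y,e_z$,
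$$v(e_z)+v(e_y+e_z)-v(e_y+2e_z)=E\big[\min\{C_z,(C_y-C_z)_+\}\big].$$
This vanishes for the list version and hence for the classifier itself. So $0<C_z<C_y$ has probability zero for all $y,z$, which means that the classifier is a list classifier.

Now take $u=\mathbf 1_T$, for which $v(u)=\sum_{S\cap T\ne\emptyset}\mu(S)$. Systematic sampling attains the largest possible value (4) in all columns at once. A universally best classifier must do the same. As $T$ was arbitrary, it is covering.

Steps 1–3 show that statements 1 and 2 are equivalent and that only the specialist can be universally best.

**Step 4: Statements 1 and 3 are equivalent.** Let $J$ be simple and consider a maximally informative classifier. Its lists satisfy $B\subseteq S\subseteq B\cup N$. By Proposition 3, $|S|\le|B|+1$ in a column of the first kind, and $|S|\ge|B|+|N|-1$ in a column of the second kind. In both cases, the marginals $r_y$ force the specialist's distribution.

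Conversely, suppose that the maximally informative classifier is unique. For each $T$, it must equal the classifier obtained by systematic sampling with $T$ placed first. It is therefore covering, and $J$ is simple by Step 1. □

### B. Proof of Theorem 6

(a) All matrices are simple, so Theorems 4 and 5(c) apply.

(b) The best groups of list classifiers form a nonempty compact set. Choose one that minimizes $\sum_{k,j,S}\mu_k(j,S)|S|^2$. Suppose that some column $j$ gives positive weight to lists $S,S'$ with $|S'|\ge|S|+2$. As $L=4$, either $S=\{j\}$ or $S'=[4]$. In both cases, $S\subset S'$.

Pick $y\in S'\setminus S$. Move a small weight from $S$ to $S\cup\{y\}$, and the same weight from $S'$ to $S'\setminus\{y\}$. This preserves the matrix. If $S$ meets a set $T$, both new lists meet it. If only $S'$ meets $T$, at least one new list does. By (3), the accuracy does not decrease. But the sum of squares strictly decreases, a contradiction. List sizes within a column thus differ by at most one, and Proposition 3 shows that all members are maximally informative.

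For the second claim, take a matrix that is not simple, such as $J(j,j)=1/10$ and $J(y,j)=1/20$ for $y\ne j$. By Step 1 of Supplement A, a maximally informative classifier violates (4) for some $T$. Pair it with the partner in (7) for $u=\mathbf 1_T$, who predicts a fixed label of $T$ after a blank. This partner has one list per column and is maximally informative. By (7), systematic sampling with $T$ placed first gives a strictly better pair.

(c) Let $\gamma=1/(L(L+1))$. Let $J_1$ have diagonal entries $2\gamma$ and all other entries $\gamma$. Let the nonzero entries of $J_2$ be
$$J_2(1,1)=\frac1L,\qquad J_2(z,1)=\frac1{L^2},\qquad J_2(z,z)=\frac1L-\frac1{L^2}\qquad(z\ne1).$$
All precisions of $J_2$ exceed 1/2. Its only maximally informative classifier is the specialist, which has RMI = 1. Apart from singletons, this specialist uses the lists $\{1,z\}$, each with weight $1/L^2$. By (2), pairing it with a list classifier $\mu\in M(J_1)$ gives the error
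$$\frac1L\sum_{S\ni1}\mu(S)(|S|-1).\tag{8}$$

Every column of $J_1$ has $s_j=(L+1)/2=1/\mathrm{acc}_1$. Its maximally informative classifiers therefore have RMI = 1, and their lists satisfy $|S|-1\ge(L-2)/2$. The lists containing label 1 have total weight $1/L$, so (8) is at least $(L-2)/(2L^2)$.

Now consider a different classifier. In each column $j\ne1$, give weight $\gamma$ to each of $\{1,j\}$ and $[L]\setminus\{1\}$. In column 1, give weight $\gamma$ to each of $\{1\}$ and $[L]$. This classifier has matrix $J_1$, and (8) equals $2(L-1)\gamma/L$. The ratio of the two errors is at least
$$\frac{(L-2)(L+1)}{4(L-1)}>\frac{L-1}4.\qquad\square$$

### C. Proof of Theorem 7

**Upper bound.** By Proposition 2, it suffices to consider list classifiers. Fix predictions $j_1,\dots,j_K$ with $d=\prod_kJ_k(j_k,j_k)>0$. Draw lists independently from the corresponding columns, and let $I$ be their intersection. These predictions contribute
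$$d\int_0^\infty P(I\cap T_t\ne\emptyset)\,dt,\qquad T_t=\{y:w_y>t\},$$
to the accuracy. We have $P(y\in I)=\pi_y$, where $\pi_y=\prod_kJ_k(y,j_k)/d$. The integrand is thus at most $\min\{1,\sum_{y\in T_t}\pi_y\}$. Summing over predictions gives $U$.

**Lower bound.** Suppose first that every list includes its labels independently, with probabilities $r_y$. The events $\{y\in I\}$ are then independent, so
$$P(I\cap T_t\ne\emptyset)\ge1-\exp\Big(-\sum_{y\in T_t}\pi_y\Big)\ge(1-1/e)\min\Big\{1,\sum_{y\in T_t}\pi_y\Big\}.$$
This group has accuracy at least $(1-1/e)U$.

To define $Q(J)$, round the vector $r$ of each column as follows. While two coordinates $y,z$ are fractional, move to one of the two endpoints of the segment $\{r+\tau(e_y-e_z):\tau\in\mathbb R\}\cap[0,1]^L$, with probabilities that preserve the mean. If one fractional coordinate remains at the end, round it to 0 or 1, again preserving the mean. The result is a random set with marginals $r_y$ and size $\lfloor s_j\rfloor$ or $\lceil s_j\rceil$. Hence $Q(J)$ is maximally informative.

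The function $\prod_{x\in T}(1-r_x)$ is concave along every segment used, so its expectation never increases. It follows that $P(S\cap T=\emptyset)\le\prod_{x\in T}(1-r_x)$ for the initial $r$. The rounded lists therefore meet every $T$ at least as often as the independent lists. By (3), replacing the members one at a time by $Q(J_k)$ does not lower the accuracy.

**Optimality of the constant.** Let $L=n^2$ with $n\ge3$. Set $J(j,j)=1/(nL)$ and $r_y=1/(n+1)$ for $y\ne j$, which gives a uniform prior. For any $\mu\in M(J)$, the total weight is $1/n$, and the mean list size under the distribution $n\mu$ is $n$.

Partition the labels into $n$ blocks of size $n$. Let the partner report the block containing $Y$ and predict its smallest label. All ratios $r_y$ in the partner's matrix are 0 or 1, which forces its confidence to be uniform on the block. No other classifier has this matrix. By (2), the accuracy of the pair is
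$$\sum_S\mu(S)\cdot\#\{\text{blocks that meet }S\}.$$

For a known partition, each column $j$ can list $j$ and at most one further label per block, each with probability $1/(n+1)$. Every block is then met with probability at least $n/(n+1)$. So the best accuracy is at least $n/(n+1)$ for every partition.

Now fix any classifier with matrix $J$, pass to its list version, and draw the partition uniformly at random. A given block misses a list of size $\ell$ with probability
$$\prod_{i=0}^{n-1}\Big(1-\frac \ell{L-i}\Big)_+\ge\Big(1-\frac \ell{L-n}\Big)_+^n.$$
The right side is convex in $\ell$. By Jensen's inequality, the expected accuracy is at most $1-(1-\frac1{n-1})^n$, and some partition gives no more than this. Its ratio to $n/(n+1)$ tends to $1-1/e$. □

### D. Proof of Theorem 8

**A hard auxiliary problem.** For positive integers $n_1,\dots,n_K$, let
$$\Phi=\min\sum_{i=1}^3\prod_{k=1}^K\big(1+(n_k-1)x_{k,i}\big),\tag{9}$$
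where each $x_k$ ranges over the probability vectors of length three. The expression is affine in each $x_k$, so the minimum is attained at unit vectors. Hence $\Phi$ is the smallest sum of the three products obtained by dividing the numbers into three parts.

We reduce from Subset Product, which is NP-complete (Garey & Johnson, 1979, p. 224). It asks whether some subset of given positive integers $b_1,\dots,b_q$ has a given product $t$. Let $b=\prod_i b_i$ and append the numbers $1$, $2tb$, $2b$, and $2t^2$. The total product is $(2tb)^3$. By the inequality of arithmetic and geometric means, $\Phi\ge6tb$, with equality exactly when all three parts can have product $2tb$.

In such a division, the part containing $2b$ contains neither $2tb$ nor $2t^2$, since its product would be too large. Its original numbers thus have product $t$. Conversely, given a subset with product $t$, join it to $2b$, join the other original numbers to $2t^2$, and let $\{1,2tb\}$ be the third part. So computing $\Phi$ is NP-hard, even when some $n_k$ equals 1.

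**(a)** Given such an instance, put $\theta=\eta/(100\max_kn_k)$ and $\delta_k=(n_k-1)\theta$. For distinct $y,z\in\{1,2,3\}$, set
$$J_k(4,4)=\tfrac14,\quad J_k(4,y)=0,\quad J_k(y,4)=\tfrac1{12}+\tfrac{\delta_k}3,\quad J_k(y,z)=\tfrac\theta2,\quad J_k(y,y)=\tfrac16-\tfrac{\delta_k}3-\theta.$$
These are confusion matrices with a uniform prior. Columns 1–3 have precision above 1/2. Column 4 has precision $1/(2+4\delta_k)\ge1/2-\eta$.

By Theorem 6(b), we may restrict attention to maximally informative classifiers. In columns 1–3, their lists have size at most two and are determined by the matrix. In column 4, their lists have size two or three, and the triples have total weight $\delta_k$. Write $\delta_kx_{k,i}$ for the weight of $[4]\setminus\{i\}$, $i\le3$. Every probability vector $x_k$ is feasible, because the weight left for $\{i,4\}$ is $\frac1{12}+\frac{\delta_k}3-\delta_k(1-x_{k,i})>0$.

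For $\{i,y,z\}=\{1,2,3\}$, we obtain
$$m_k(\{y,z\})=\theta\big(1+(n_k-1)x_{k,i}\big),\qquad m_k(\{i,4\})=\tfrac1{12}+\tfrac{\delta_k}3.$$
The member with $n_k=1$ has no triples, so all terms with $|A|\ge3$ vanish in (2). The smallest error is therefore
$$4^{K-1}\Big(3\prod_k\big(\tfrac1{12}+\tfrac{\delta_k}3\big)+\theta^K\Phi\Big),$$
from which $\Phi$ can be computed in polynomial time.

**(b)** We use dynamic programming with rounding, an idea that goes back to Ibarra and Kim (1975). By Theorem 5(b), it suffices to choose a vertex of each $M(J_k)$. For fixed $L$, there are boundedly many vertices, and they can be computed exactly in polynomial time.

Let $\nu_0$ be the unit mass on the set $[L]$, and define
$$\nu_k(I)=\sum_{I'\cap S=I}\nu_{k-1}(I')\,\mu_k(S).$$
Since $\sum_I\nu_K(I)\sum_{y\in I}w_y=\sum_yw_yp_y^K=1$, equation (2) gives
$$1-\mathrm{acc}_{\rm group}=\sum_I\nu_K(I)\Big(\sum_{y\in I}w_y-\max_{y\in I}w_y\Big).$$
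Both the recursion and this expression have nonnegative coefficients.

Let $\rho=1+\varepsilon/(2K)$. Divide each coordinate axis into intervals between consecutive powers of $\rho$, with zero as a separate class. At step $k$, extend every stored vector by every vertex of $M(J_k)$. In each cell of the resulting grid, keep one vector together with the choices that produced it.

The nonzero coordinates lie in $[2^{-R},1]$, where $R$ is polynomial in the input length. There are $2^L$ coordinates, so the number of cells is polynomial in the input length and $1/\varepsilon$. By induction, some vector stored at step $k$ is coordinatewise at most $\rho^k$ times the vector $\nu_k$ of an optimal group. The best stored group thus has at most $\rho^K\le e^{\varepsilon/2}\le1+\varepsilon$ times the smallest error. □

### E. Proof of Proposition 9

By Proposition 2, we may work with weights $\mu(S)\ge0$ on nonempty sets, subject to $\sum_{S\ni y}\mu(S)=p_y$ and $\sum_S\mu(S)=\mathrm{acc}$. Any such weights define a classifier, which predicts some label of its list.

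(a) For $L=3$, two lists whose sizes differ by two are a singleton and the full set. The exchange in Supplement B(b) applies to them and preserves the prior and the accuracy. Hence some best group has RMI = 1 in all members.

Now take the uniform prior, $\sigma_k=1/(3(n_k+1))$, and $\mathrm{acc}_k=2/3-\sigma_k\ge1/2$. Here RMI = 1 means that all lists have size at most two. Let $g_{k,i}$ be the weight of $[3]\setminus\{i\}$. The constraints say that $\sum_ig_{k,i}=1-\mathrm{acc}_k$ and that the singleton $\{i\}$ has weight $g_{k,i}-\sigma_k\ge0$. Equivalently,
$$g_{k,i}=\sigma_k\big(1+(n_k-1)x_{k,i}\big)$$
for a probability vector $x_k$. By (2) and (9), the smallest error is $3^{K-1}\Phi\prod_k\sigma_k$. Computing it is NP-hard by Supplement D.

(b) Take the prior $(\frac12,\frac16,\frac16,\frac16)$. Let the first classifier use $\{1\}$ with weight 1/2 and $\{2,3,4\}$ with weight 1/6. Let the second use $\{1,2\}$, $\{1,3\}$, and $\{1,4\}$ with weight 1/6 each. Their accuracies are 2/3 and 1/2. Any list of the first meets any list of the second in exactly one label, so the pair is always correct.

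Suppose instead that both members have RMI = 1. The second then uses only lists of size two. Their total weight is $1/2=p_1$, so all of them contain label 1, and this member is the same as before. The first uses lists of size at most two. By (2), an error-free pair requires that it never lists label 1 together with another label. It must then give weight 1/2 to $\{1\}$. Its remaining lists have total weight 1/6 and account for a prior probability of at most 1/3. But labels 2, 3, and 4 have prior probability 1/2 in total, a contradiction. □
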